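\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{{\sf E}}
\newcommand{\PP}{{\sf P}}
\newcommand{\K}{{\sf K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clZ}{\mathcal{Z}}
\newcommand{\clG}{\mathcal{G}}
\newcommand{\clL}{\mathcal{L}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\half}{\tfrac12}
\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}

\title{Nonlinear Filters are Exact Mixtures of Kalman Filters:\\
Extension of the Linear Feedback Particle Filter based on Virtual Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subject of this paper is the extension of linear Gaussian filtering, together with its duality and its exact particle filters, to signals with nonlinear dynamics. Consider any diffusion with a smooth Lipschitz drift, nondegenerate additive noise, a Gaussian prior and a linear sensor. It is shown that a second, {\em virtual}, sensor can be added which makes the posterior exactly Gaussian. The virtual sensor reports linear Gaussian measurements at isolated random times, and its silence cancels the nonlinearity. The nonlinear filter is therefore an exact positive mixture of Kalman filters, whose covariances can be simulated without the data. The number of reports and the information they carry are bounded by an index of nonlinearity, and the order of the information bound is optimal. A recursive algorithm with $N$ weighted Kalman filters approximates the posterior in total variation at the rate $N^{-1/2}$. Its constant depends on the model, including the dimension and the accuracy of the sensor, only through such an index. In continuous time a linear sensor is proved to be necessary. In discrete time the representation also holds for nonlinear sensors.
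\end{abstract}

\section{Introduction}

In the linear Gaussian setting, one Riccati equation solves the filtering problem and a dual linear quadratic (LQ) control problem. Kim, Taghvaei and Mehta~\cite{ktm} showed that this duality also produces particle filters. They derived from it a two-parameter homotopy of exact filters, which contains the ensemble Kalman filter and the linear case of the feedback particle filter (FPF)~\cite{fpf}. They asked for extensions to nonlinear models and to a finite number of particles.

Duality has since been extended to nonlinear models, with a backward stochastic differential equation for a function of the state as the dual system~\cite{kimmehta}. The Riccati equation is lost in that extension. The classical way to keep it is to run many Kalman filters and form a Gaussian sum~\cite{sorenson}. Such sums, and their descendants in data assimilation~\cite{frei}, are approximations. Convergence is obtained by shrinking the components~\cite{crisanli}, which leads back to the ordinary particle filter. A related mixture evolution, with a controlled but nonzero error, is used in semiclassical analysis~\cite{hrr}.

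Exact positive mixtures are known for models with special structure. Examples are the Bene\v{s} filter with drift $\tanh x$~\cite{benes}, filters with a suitable dual process~\cite{papa}, and models that are linear given a latent process~\cite{liptser,chenliu}. For general diffusions there are {\em signed} mixtures of Gaussians that restart from points~\cite{cis}, and recently exact samplers of the signal and its bridges~\cite{bjl}.

The aim here is to show that no special structure is needed: a latent process which makes the model conditionally Gaussian can always be {\em designed}. Revealing the whole signal does this trivially, with zero covariance and infinite information. The point is to do it with an amount of information that is finite and vanishes with the nonlinearity.

Three earlier ideas are used. In event-triggered estimation, a random transmission rule can be chosen so that silence preserves Gaussianity for a {\em linear} signal~\cite{han}. In quasi-stationary Monte Carlo, a killing rate is chosen so as to prescribe the law of the survivors~\cite{scale}. The relation obtained between the signal and the Kalman filter is an intertwining of Markov processes in the sense of~\cite{rogerspitman}.

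The paper makes three contributions. The first is the exact representation (Theorem~\ref{thm:main} and Corollary~\ref{cor:discrete}), which to our knowledge is the first of its kind for a general drift. It carries the LQ duality and the homotopy of~\cite{ktm} over to nonlinear signals (Proposition~\ref{prop:dual}). The second is a bound on the information required, together with converse results (Theorems~\ref{thm:info} and~\ref{thm:converse}). The third is a finite-$N$ algorithm that converges in total variation at the Monte Carlo rate and has no error when the model is linear (Theorem~\ref{thm:N}).

Sec.~\ref{sec:prelim} describes the model, and Sec.~\ref{sec:virtual} constructs the virtual sensor. The representation is stated in Sec.~\ref{sec:mixture} and the particle filters in Sec.~\ref{sec:pf}. Proofs are collected in the Appendix.

\section{Preliminaries and background}
\label{sec:prelim}

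The signal $X_t\in\R^d$ and the observation $Z_t$ satisfy
\begin{subequations}\label{eq:model}
\begin{align}
\ud X_t &= f(X_t)\ud t+\ud B_t, & X_0&\sim\N(m_0,\Sigma_0),\label{eq:dyn}\\
\ud Z_t &= CX_t\ud t+\ud W_t, & Z_0&=0.\label{eq:obs}
\end{align}
\end{subequations}
The Wiener processes $B$ and $W$ have covariances $Q\succeq0$ and $R\succ0$. The variables $X_0,B,W$ are independent, and $\Sigma_0\succ0$. With $\clZ_t:=\sigma(Z_\tau:\tau\le t)$, the nonlinear filter is $\pi_t:=\PP(X_t\in\cdot\,|\clZ_t)$, and its mean is $\hat X_t$.

We write $S:=C^\top R^{-1}C$ and $|x|_M^2:=x^\top Mx$. The symbols $\xi,\xi'$ denote independent standard Gaussians, and $\nn$ is the standard Gaussian density in any dimension. For matrices $\|\cdot\|$ is the operator norm, and $\|\cdot\|_{\rm TV}$ is half the $L^1$ norm.

A function $\phi:\R^n\to\R$ is called a {\em profile} if $\phi(0)=0$ and $\phi(y)=\E\,\Phi(y+\xi)$ for some $1$-Lipschitz function $\Phi$. Suitable multiples of $\sin y$ and $\operatorname{erf}(y/2)$ are examples.

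\newP{Assumption (A)} The drift has the form
\begin{equation}\label{eq:drift}
f(x)=Ax+b+\sum_j v_j\,\phi_j(H_jx).
\end{equation}
The sum is finite or countable, and its terms are called {\em channels}. Each $\phi_j$ is a profile, $H_j\in\R^{n_j\times d}$ has full row rank, $v_j=Q^{1/2}\omega_j\neq0$, and
\[
\sum_j|\omega_j|\,(1+\|H_j\|)^2\log(2+\|H_j\|)<\infty .
\]

When $Q\succ0$, this is only a smoothness condition.

\begin{proposition}\label{prop:smooth}
Let $\psi:\R^d\to\R$ have bounded continuous derivatives of orders $1,\dots,k$. Then there are a constant $c$ and profiles $\phi_l$ such that
\[
\psi(x)=\psi(0)+c\sum_{l\ge0}2^{-kl}\phi_l(2^lx).
\]
Consequently, if $Q\succ0$ and $f$ has bounded continuous derivatives of orders $1,2,3$, then (A) holds for every choice of the matrix $A$.
\end{proposition}

The Kalman--Bucy covariance for the linear part of~\eqref{eq:drift} is the solution, started at $\Sigma_0$, of
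\begin{equation}\label{eq:ricc}
\dot\Sigma_t=A\Sigma_t+\Sigma_tA^\top+Q-\Sigma_tS\Sigma_t .
\end{equation}
It sets the scale on which the nonlinearity is measured. Define
\[
\sigma_j(t):=\sqrt{\tr(H_j\Sigma_tH_j^\top)},\qquad
\kappa_j(t):=2\det(2I+H_j\Sigma_tH_j^\top)\ \ge\ 2^{n_j+1}.
\]
For nonnegative weights $c_j(t)$, the {\em index of nonlinearity} is
\begin{gather}
\nu_T[c]:=\int_0^T\big(2\alpha_t+\|\Omega_t\|\tr\Omega_t\big)\ud t,\label{eq:index}\\
\alpha_t:=3\sum_jc_j\sigma_j\big(|v_j|_{\Sigma_t^{-1}}+|H_jv_j|\big),\qquad
\Omega_t:=3\sum_jc_j\sigma_j\frac{\omega_j\omega_j^\top}{|\omega_j|}.\nonumber
\end{gather}
Two choices are used: $\nu_T:=\nu_T[3\log\kappa]$ and $\nu_T^*:=\nu_T[17\kappa^2]$. The numerical constants have not been optimized.

Assumption (A) implies $\nu_T<\infty$. The index $\nu_T^*$ is finite if there are finitely many channels, or if $k\ge4d+3$ in Proposition~\ref{prop:smooth}. Both indices vanish when there are no channels.

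\section{Virtual observations}
\label{sec:virtual}

\subsection{The information in silence}

Suppose that the posterior is $\N(m,P)$ at some instant. A nonlinear drift $\tilde f$ changes its density $p$ at the rate $-\nabla\cdot(\tilde fp)=:r(x)\,p$, which destroys Gaussianity. Now add a sensor that fires at a state-dependent rate $\Lambda(x)$. While it is silent, Bayes' rule contributes the term $-(\Lambda(x)-\text{const.})\,p$. If $\Lambda-r$ is quadratic, the posterior remains Gaussian.

The difficulty is to keep the posterior Gaussian also when the sensor fires. This is achieved by drawing linear Gaussian measurements first, and letting the firing rate depend on the state only through their values.

\subsection{Construction of the virtual sensor}

Fix $m\in\R^d$, $P\succ0$ and one channel, whose index $j$ is suppressed. Let $x$ be the value of the signal.

\newP{Step 1} Measure the input of the nonlinearity. With $M:=HPH^\top$ and $\Gamma:=(I+M^{-1})^{-1}$, let
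\[
y=Hx+\Gamma^{1/2}\xi,\qquad e:=y-Hm .
\]
The Kalman update is $P':=(P^{-1}+H^\top\Gamma^{-1}H)^{-1}$ and $m':=m+P'H^\top\Gamma^{-1}e$.

\newP{Step 2} Make one scalar measurement whose Kalman gain is parallel to $v$. With $s:=|v|_{P'^{-1}}$, let
\[
y'=v^\top P'^{-1}x+s\,\xi',\qquad e':=y'-v^\top P'^{-1}m' .
\]
The Kalman update is
\begin{equation}\label{eq:jump}
m^+:=m'+\frac{e'}{2s^2}\,v,\qquad P^+:=P'-\frac{vv^\top}{2s^2}.
\end{equation}
Given $(m,P)$, the pair $(y,y')$ is equivalent to the normalized innovation
\[
\zeta:=\big((M+\Gamma)^{-1/2}e,\ e'/(\sqrt2\,s)\big)\in\R^{n+1}.
\]
Its density given $x$ is denoted by $g(\zeta|x)$. If $x\sim\N(m,P)$ then $\zeta$ is standard Gaussian, and Bayes' rule reads
\begin{equation}\label{eq:bayes}
g(\zeta|x)\,\N(x;m,P)=\nn(\zeta)\,\N(x;m^+,P^+).
\end{equation}

\newP{Step 3} Decide whether to report. Define
\[
\tilde\phi(y):=\E\,\Phi\big(y+(I-\Gamma)^{1/2}\xi\big),\qquad
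\ell:=\sqrt{\half\tr(M+\Gamma)},\qquad\theta:=\ell/s .
\]
The {\em trigger} is
\begin{equation}\label{eq:trigger}
\rho(\zeta):=e'\big(\tilde\phi(Hm+e)-\tilde\phi(Hm)\big)+\half\big(\theta e'^2+\theta^{-1}|e|^2\big).
\end{equation}
It is nonnegative because $\tilde\phi$ is $1$-Lipschitz. Its first term is odd in $e'$, so
\begin{equation}\label{eq:rate}
\int\rho(\zeta)\,\nn(\zeta)\ud\zeta=2s\ell=:\lambda_j(P).
\end{equation}
This mean rate depends on neither $m$ nor the profile. Write $\lambda:=\sum_j\lambda_j$.

\subsection{The filter equations}

A {\em record} is a list of reports $(t_k,j_k,\zeta_k)$, each consisting of a time, a channel and an innovation. A record and an observation path determine $(m_t,P_t)$ as follows. Start from $(m_0,\Sigma_0)$. At a report, apply the update~\eqref{eq:jump}. Between reports, solve
\begin{subequations}\label{eq:filter}
\begin{align}
\ud m_t&=(Am_t+b_t)\ud t+\K_t(\ud Z_t-Cm_t\ud t),\label{eq:m}\\
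\dot P_t&=AP_t+P_tA^\top+Q-P_t(S+G_t)P_t,\label{eq:P}
\end{align}
\end{subequations}
where $\K_t:=P_tC^\top R^{-1}$ and
\[
b_t:=b+\sum_jv_j\tilde\phi_j(H_jm_t),\qquad
G_t:=\sum_j\big(\theta_jP_t^{-1}v_jv_j^\top P_t^{-1}+\theta_j^{-1}H_j^\top H_j\big).
\]
These are the equations of a Kalman filter with a known input $b_t$. Silence acts as one more sensor, with information matrix $G_t$, whose reading always equals its prediction. The likelihood that this Kalman filter assigns to $Z$ is
\begin{equation}\label{eq:Xi}
\Xi_T:=\exp\Big(\int_0^T(Cm_t)^\top R^{-1}\ud Z_t-\half\int_0^T|m_t|_S^2\ud t\Big).
\end{equation}

A record can be generated in two ways. In both, the coefficients are evaluated at $(m_{t-},P_{t-})$.

\newP{(a) Virtual record} Given $(X,Z)$, channel $j$ reports the value $\zeta$ with intensity $\rho_j(\zeta)\,g_j(\zeta|X_t)\ud\zeta\ud t$. This record is denoted by $Y$, and $\clG_t$ is the $\sigma$-algebra generated by $Z$ and $Y$ up to time $t$. The construction is causal and leaves the law of $(X,Z)$ unchanged.

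\newP{(b) Simulated record} Given $Z$ alone, channel $j$ reports with intensity $\rho_j(\zeta)\,\nn(\zeta)\ud\zeta\ud t$. Expectation over this record, with $Z$ fixed, is denoted by $\bar\E$. By~\eqref{eq:jump}, \eqref{eq:rate} and~\eqref{eq:P}, the covariance $P_t$ is then a Markov process on its own. It can be simulated before any data arrive.

\section{Exact mixture of Kalman filters via virtual observations}
\label{sec:mixture}

The main result is proved in Appendix~\ref{apdx:main}.

\begin{theorem}\label{thm:main}
Consider the model~\eqref{eq:model} under Assumption (A), and fix $T>0$. Almost surely, both records have finitely many reports in $[0,T]$, and $0\prec P_t\preceq\Sigma_t$. Moreover:
\begin{enumerate}
\item With the virtual record, the posterior is exactly Gaussian:
\[
\PP(X_T\in\cdot\,|\clG_T)=\N(m_T,P_T).
\]
\item With the simulated record, the nonlinear filter is exactly a mixture of Kalman filters:
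\begin{equation}\label{eq:mixture}
\pi_T=\frac{\bar\E\big[\Xi_T\,\N(m_T,P_T)\big]}{\bar\Xi_T},\qquad \bar\Xi_T:=\bar\E[\Xi_T].
\end{equation}
The normalizer $\bar\Xi_T$ is the density of the law of $Z$ with respect to the law of $W$.
\end{enumerate}
\end{theorem}

The next result shows how little the virtual sensor reveals. Here $I(X;Y|Z)$ is the conditional mutual information, with all three variables taken over $[0,T]$.

\begin{theorem}\label{thm:info}
Under Assumption (A), the expected number of virtual reports in $[0,T]$ is at most $\nu_T/4$, and
\[
\E\log\det(\Sigma_TP_T^{-1})\le\nu_T,\qquad
I(X;Y|Z)+\half\,\E\int_0^T|m_t-\hat X_t|_S^2\ud t\le\nu_T .
\]
\end{theorem}

\begin{remark}
In Proposition~\ref{prop:smooth} one may take $A=-I$. Then $\Sigma_t$ and $\Sigma_t^{-1}$ are bounded, and $\nu_T\le cT$. A finite information {\em rate} is therefore enough for every such model. The signal may be unstable, and no form of detectability is required.
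\end{remark}

The following converse results apply to any side information, however it is constructed.

\begin{theorem}\label{thm:converse}
\begin{enumerate}
\item {\em The sensor must be linear.} Let $f$ and $h$ be Lipschitz, and replace~\eqref{eq:obs} by $\ud Z_t=h(X_t)\ud t+\ud W_t$. Let $\clZ_t\subset\clG_t\subset\mathcal F_t$, where $\clG$ and $\mathcal F$ are filtrations satisfying the usual conditions, $X$ is $\mathcal F$-adapted and $(B,W)$ is an $\mathcal F$-Wiener process. If $\PP(X_t\in\cdot\,|\clG_t)$ is almost surely a nondegenerate Gaussian for each $t\le T$, then $h$ is affine.
\item {\em The information bound has the optimal order.} Let $f_i(x)=\epsilon\cos x_i$ for $i\le d$, with $m_0=0$, $Q=\Sigma_0=I$ and $C=0$. There are absolute constants $\epsilon_0,c_1,c_2>0$ such that the following holds for $0<\epsilon\le\epsilon_0$. Every random element $Y$ given which $X_1$ is Gaussian satisfies $I(X_1;Y)\ge c_1d\epsilon$, whereas Theorem~\ref{thm:info} applies with $\nu_1\le c_2d\epsilon$.
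\end{enumerate}
\end{theorem}

The obstruction in part 1 comes from observing continuously. It is absent in discrete time, which is the original setting of the Gaussian sum filter.

\begin{corollary}\label{cor:discrete}
Consider the model
\[
X_n=F(X_{n-1})+B_n,\qquad Z_n=h(X_n)+W_n,
\]
where $X_0\sim\N(m_0,\Sigma_0)$, $B_n\sim\N(0,Q)$ and $W_n\sim\N(0,R)$ are independent and nondegenerate. Suppose $F$ and $h$ have bounded continuous derivatives of orders $1,2,3$. Then the model can be realized together with causally generated records $Y_1,Y_2,\dots$ such that the law of $X_n$ given $(Z_{1:n},Y_{1:n})$ is a nondegenerate Gaussian for every $n$. The expected number of reports in $Y_{1:n}$ and the information $I(X_{0:n};Y_{1:n}|Z_{1:n})$ are both $O(n)$.
\end{corollary}

\section{Particle filters via duality}
\label{sec:pf}

\subsection{The dual problem and the homotopy}

Consider the virtual record. Write the $k$-th pair $(y,y')$ as a single measurement $\mathsf y_k$. Its observation matrix $C_k$ has the blocks $H$ and $v^\top P'^{-1}$, its noise covariance is $R_k=\operatorname{diag}(\Gamma,s^2)$, and its gain is $\K^{(k)}=P_{t_k}C_k^\top R_k^{-1}$. These matrices, and $G_t$, depend only on the times and channels of the reports. For $a\in\R^d$, they define an LQ problem with impulses:
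\begin{equation}\label{eq:LQ}
\begin{gathered}
\min_{u_t,\,\tilde u_t,\,\mathsf u_k}\ |\eta_0|_{\Sigma_0}^2+\int_0^T\big(|\eta_t|_Q^2+|u_t|_R^2+|\tilde u_t|^2\big)\ud t+\sum_k|\mathsf u_k|_{R_k}^2,\\
\dot\eta_t=-A^\top\eta_t+C^\top u_t+G_t^{1/2}\tilde u_t,\qquad
\eta_{t_k-}=\eta_{t_k}-C_k^\top\mathsf u_k,\qquad\eta_T=a .
\end{gathered}
\end{equation}

Let $(\bar X_0,\bar B,\bar W)$ be an independent copy of $(X_0,B,W)$. For $\gamma_1,\gamma_2\in\R$, define a particle between reports by
\begin{equation}\label{eq:fpf}
\begin{split}
\ud\bar X_t={}&(A\bar X_t+b_t)\ud t+\gamma_1\ud\bar B_t+\half\big((1-\gamma_1^2)QP_t^{-1}-P_tG_t\big)(\bar X_t-m_t)\ud t\\
&+\K_t\Big(\ud Z_t-C\,\frac{(1+\gamma_2^2)\bar X_t+(1-\gamma_2^2)m_t}{2}\ud t+\gamma_2\ud\bar W_t\Big).
\end{split}
\end{equation}
At a report, move it to $m^++(P^+)^{1/2}P^{-1/2}(\bar X-m)$. When there are no channels, this is the homotopy of~\cite[Prop.~3]{ktm}.

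\begin{proposition}\label{prop:dual}
The optimal value of~\eqref{eq:LQ} is ${\sf var}(a^\top X_T|\clG_T)$. The optimal controls are $u_t=\K_t^\top\eta_t$, $\tilde u_t=G_t^{1/2}P_t\eta_t$ and $\mathsf u_k=(\K^{(k)})^\top\eta_{t_k}$, and they give
\[
\E[a^\top X_T|\clG_T]=\eta_0^\top m_0+\int_0^Tu_t^\top\ud Z_t+\sum_k\mathsf u_k^\top\mathsf y_k+\int_0^T\big(\eta_t^\top b_t+\tilde u_t^\top G_t^{1/2}m_t\big)\ud t,
\]
where the integral against $Z$ is defined by parts. The filter~\eqref{eq:fpf} is exact for the nonlinear model, for all $\gamma_1$ and $\gamma_2$: for every bounded measurable $\psi$,
\[
\E[\psi(\bar X_T)|\clZ_T]=\E[\psi(X_T)|\clZ_T].
\]
\end{proposition}

\subsection{Finite-$N$ algorithm}

The virtual record is not available to an algorithm, so it is simulated and weighted, as in the mixture Kalman filter~\cite{chenliu}. Run $N$ copies $(m^i_t,P^i_t)$ of~\eqref{eq:filter}, independently given $Z$. In each copy, channel $j$ fires at the rate $\lambda_j(P^i_t)$. When it fires, draw $\zeta\sim\N(0,2I)$, apply~\eqref{eq:jump}, and store the factor
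\[
\frac{\rho_j(\zeta)}{\lambda_j}\,2^{(n_j+1)/2}e^{-|\zeta|^2/4}.
\]
Let $w_T^i$ be $\Xi_T^i$ times the product of the stored factors, and set
\[
\pi_T^N:=\frac{\sum_iw_T^i\,\N(m_T^i,P_T^i)}{\sum_iw_T^i}.
\]

\begin{theorem}\label{thm:N}
Under Assumption (A), $\E\|\pi_T^N-\pi_T\|_{\rm TV}\to0$ as $N\to\infty$. For every $N\ge1$,
\begin{equation}\label{eq:TV}
\E\,\|\pi_T^N-\pi_T\|_{\rm TV}^2\ \le\ \frac{e^{\nu_T^*/2}-1}{N}.
\end{equation}
The expectation is over the observations and the simulation. The average weight is an unbiased estimate of the likelihood $\bar\Xi_T$, and its mean-squared relative error obeys the same bound.
\end{theorem}

\begin{remark}
Take $A=0$, $Q=C=I$, $R=\delta^2I$ and $\Sigma_0=\delta I$ with $\delta\le1$, so that $\Sigma_t=\delta I$. Suppose there are $J$ channels with $n_j=1$, $\|H_j\|=1$ and $|v_j|\le\epsilon$. Then, with an absolute constant $c$,
\[
\nu_T^*\le c\,(J\epsilon+J^2\epsilon^2)\,T\qquad\text{for all $d$ and all $\delta\le1$.}
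\]
By contrast, the sample size for importance sampling from the prior is governed by the exponential of the mutual information between $X$ and $Z$; cf.~\cite{chatterjee}. That information equals $dT/(2\delta)$ already for $\epsilon=0$. Block sampling~\cite{block} can also exploit a linear approximation, but it re-simulates the past and returns an atomic measure, which does not converge in total variation.
\end{remark}

\section{Conclusion and directions for future work}

A nonlinear signal with additive noise becomes conditionally Gaussian once a finite amount of side information is supplied. The Riccati equation, the dual LQ problem and the homotopy of linear FPFs then apply without approximation. The simulation error is controlled by the size of the nonlinearity.

Several questions are left open. The bound~\eqref{eq:TV} grows exponentially in $T$, and a time-uniform bound for a version with resampling is not proved here. The algorithm has weights, so it is different from the nonlinear FPF of~\cite{fpf}. Each component carries a $d\times d$ covariance, and the effect of replacing it by a finite ensemble~\eqref{eq:fpf} remains to be analyzed. Finally, state-dependent noise is not covered.

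\appendices

\section{Proof of Proposition~\ref{prop:smooth}}

Fix an even function $\beta\in C_c^\infty(\R^d)$ that equals $1$ near the origin. Let $J_0$ and $J$ be the Schwartz functions with Fourier transforms $\beta(u)e^{|u|^2/2}$ and $(\beta(u)-\beta(2u))e^{|u|^2/2}$. Put $J_l:=2^{ld}J(2^l\cdot)$ for $l\ge1$.

Convolving $J_l$ with $\N(0,4^{-l}I)$ removes the exponential factor. The sum of these convolutions over $l\le L$ telescopes to the approximate identity with Fourier transform $\beta(2^{-L}u)$. Therefore
\[
\psi(x)=\sum_{l\ge0}\E\,(J_l*\psi)(x+2^{-l}\xi).
\]
All moments of $J$ vanish. Taylor's formula for $\nabla\psi$ then shows that $J_l*\psi$ has Lipschitz constant at most $c\,2^{-(k-1)l}$ for $l\ge1$. For $l=0$ this follows from the bound on $\nabla\psi$. Hence $\Phi_l(y):=c^{-1}2^{kl}(J_l*\psi)(2^{-l}y)$ is $1$-Lipschitz. Subtracting from each $\Phi_l$ the constant $\E\,\Phi_l(\xi)$ gives the expansion.

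For the last claim, apply the expansion with $k=3$ to each component of $f(x)-Ax$. The channels have $H=2^lI$ and $|\omega|=O(2^{-3l})$, so the series in (A) converges. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}
\label{apdx:main}

Step 1 verifies the cancellation. Step 2 controls the covariance. Step 3 solves the filtering problem between reports. Step 4 computes the joint law, and step 5 shows that it has total mass one.

Bene\v{s}' criterion~\cite[Cor.~3.5.16]{ks} is used in steps 3 and 5. It states that the Girsanov exponential of a progressively measurable functional of a Wiener process is a martingale if the functional is bounded by a constant times one plus the running supremum of the norm of the path.

\newP{Step 1} Fix $(m,P)$ and write $\tilde x=x-m$. Let $\Lambda_j(x):=\int\rho_j(\zeta)g_j(\zeta|x)\ud\zeta$ be the firing rate of channel $j$ in state $x$. The definitions give
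\[
e=H\tilde x+\Gamma^{1/2}\xi,\qquad
e'=v^\top P^{-1}\tilde x-v^\top H^\top\Gamma^{-1/2}\xi+s\xi' .
\]
Also $\E\,\tilde\phi(Hx+\Gamma^{1/2}\xi)=\phi(Hx)$, and Gaussian integration by parts gives $\E[\xi\,\tilde\phi(Hx+\Gamma^{1/2}\xi)]=\Gamma^{1/2}\nabla\phi(Hx)$. The first term of~\eqref{eq:trigger} therefore has conditional mean
\[
r_j(x):=\big(\phi(Hx)-\tilde\phi(Hm)\big)v^\top P^{-1}\tilde x-v^\top H^\top\nabla\phi(Hx)
=-\frac{\nabla\cdot\big[v\big(\phi(Hx)-\tilde\phi(Hm)\big)\N(x;m,P)\big]}{\N(x;m,P)} .
\]
The second term has conditional mean $\half\theta(v^\top P^{-1}\tilde x)^2+\half\theta^{-1}|H\tilde x|^2$ plus a constant. Under $\N(m,P)$, the function $r_j$ has mean zero and $\Lambda_j$ has mean $\lambda_j$. This identifies the constant. Summing over $j$ gives
\begin{equation}\label{eq:cancel}
\Lambda(x):=\sum_j\Lambda_j(x)=\lambda-\frac{\nabla\cdot[\tilde f(x)\N(x;m,P)]}{\N(x;m,P)}+\half\big(|\tilde x|_G^2-\tr(GP)\big),
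\end{equation}
where $\tilde f(x):=f(x)-Ax-b-\sum_jv_j\tilde\phi_j(H_jm)$.

The sums converge locally uniformly by (A). Indeed $|\tilde\phi_j-\phi_j|\le\sqrt d$, and the relations $\Gamma\preceq M$ and $H^\top M^{-1}H\preceq P^{-1}$ give
\begin{equation}\label{eq:basic}
\ell^2\le\tr M,\qquad s^2\le2|v|_{P^{-1}}^2+|Hv|^2,\qquad
\tr(GP)\le\sum_j\big(\theta_js_j^2+2\ell_j^2/\theta_j\big)=\tfrac32\lambda .
\end{equation}

\newP{Step 2} Suppose $P$ is replaced by a matrix between $e^{-\delta}P$ and $e^{\delta}P$. Then $M$, $\Gamma$, $s^2$, $\ell^2$ and $\theta$ change by at most the factors $e^{\pm\delta}$, in every channel. The right side of~\eqref{eq:P} is therefore locally Lipschitz on $\{P\succ0\}$.

Between reports, $\Delta:=\Sigma-P$ satisfies $\dot\Delta=\tilde A\Delta+\Delta\tilde A^\top+PGP$, where $\tilde A=A-\half(\Sigma+P)S$. At a report $P$ decreases. Hence $P_t\preceq\Sigma_t$. Define
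\[
U_t:=\log\det(\Sigma_tP_t^{-1})\ge0,\qquad
E_t:=Q^{1/2}(P_t^{-1}-\Sigma_t^{-1})Q^{1/2}\succeq0,\qquad D_t:=\tr E_t .
\]
Between reports, and at a report from channel $j$, respectively,
\begin{equation}\label{eq:U}
\dot U=-D-\tr(S\Delta)+\tr(GP)\le-D+\tfrac32\lambda,\qquad
U^+-U=\log\big(2\det(2I+M)\big)\le\log\kappa_j .
\end{equation}
By~\eqref{eq:basic},
\[
\lambda_j\le3\sigma_j\big(|v_j|_{\Sigma^{-1}}+|H_jv_j|+|\omega_j|_E\big).
\]
For any weights $c_j$, the Cauchy--Schwarz inequality gives
\[
\sum_j3c_j\sigma_j|\omega_j|_E\le\sqrt{\tr\Omega\,\tr(\Omega E)}\le\half\|\Omega\|\tr\Omega+\half D .
\]
Therefore
\begin{equation}\label{eq:key}
\sum_jc_j\lambda_j\le\half D_t+\half\dot\nu_t[c].
\end{equation}

Take $c_j=3\log\kappa_j$, so that $c_j\ge\frac32+\log\kappa_j$ and $c_j\ge4$. By~\eqref{eq:U} and~\eqref{eq:key}, $\dot U\le\half\dot\nu_t$ between reports. Thus the solution of~\eqref{eq:P} never degenerates.

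Now consider the simulated record. Let $\tau_n$ be the first of three times: $T$, the $n$-th report, and the time at which $\int_0^t\sum_jc_j\lambda_j$ reaches $n$. Put $x_n:=\bar\E\int_0^{\tau_n}\sum_jc_j\lambda_j\ud t\le n$. Integrate~\eqref{eq:U}, use $U_0=0\le U_{\tau_n}$, and replace the sum over reports by its compensator. This gives $\bar\E\int_0^{\tau_n}D\ud t\le x_n$.

By~\eqref{eq:key}, $x_n\le\half x_n+\half\nu_T$, so $x_n\le\nu_T$. The expected number of reports up to $\tau_n$ is then at most $\nu_T/4$. By Markov's inequality, the event $\tau_n<T$ has probability $O(1/n)$. Hence the simulated record is almost surely finite, and
\begin{equation}\label{eq:budget}
\bar\E\int_0^T\sum_j3(\log\kappa_j)\lambda_j\ud t\le\nu_T .
\end{equation}

\newP{Step 3} For a continuous path $z$ with $z_0=0$, let
\[
\clL_t(X,z):=\exp\Big(z_t^\top R^{-1}CX_t-\int_0^tz_\tau^\top R^{-1}C\ud X_\tau-\half\int_0^t|X_\tau|_S^2\ud\tau\Big).
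\]
The law of $(X,Z)$ has density $\clL_T$ with respect to the product of the laws of $X$ and $W$~\cite[Chs.~3 and~5]{bain}.

On an interval without reports, $m$ and $\Xi$ are continuous functions of the path $z$. To see this, note that $\mu:=m-\K z$ solves an ordinary differential equation with a Lipschitz right side. In Stratonovich form,
\[
\log\Xi_t=\int_0^t\big(R^{-1}C\mu+R^{-1}CPC^\top R^{-1}z\big)^\top\circ\ud z-\half\int_0^t\big(|m|_S^2+\tr(SP)\big)\ud\tau .
\]
The matrix $R^{-1}CPC^\top R^{-1}$ is symmetric and $C^1$ in time, so integration by parts removes $\ud z$ altogether.

Let $X$ start from any nondegenerate Gaussian. Let $(m_t,P_t)$ solve~\eqref{eq:filter} from its mean and covariance, with no reports. The claim is that, for each fixed $z$ and each bounded continuous $\psi$,
\begin{equation}\label{eq:FK}
\E\Big[\psi(X_t)\,\clL_t(X,z)\,e^{-\int_0^t\Lambda_\tau(X_\tau)\ud\tau}\Big]=\int\psi\,q_t\ud x,\qquad
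q_t:=\Xi_t\,e^{-\int_0^t\lambda\ud\tau}\,\N(\cdot\,;m_t,P_t).
\end{equation}

First suppose that $z$ is $C^1$ and $Q\succ0$. Then
\begin{equation}\label{eq:pde}
\partial_tq=-\nabla\cdot(fq)+\half\nabla\cdot(Q\nabla q)+Vq,\qquad
V:=(Cx)^\top R^{-1}\dot z-\half|x|_S^2-\Lambda_t(x).
\end{equation}
Indeed, by~\eqref{eq:cancel} the two terms containing $\tilde f$ cancel. What remains is the drift $Ax+b_t$ and the potential
\[
\Big[(Cm)^\top R^{-1}\dot z-\half|m|_S^2-\half\tr(SP)-\lambda\Big]
+\tilde x^\top C^\top R^{-1}(\dot z-Cm)
-\half\Big(|\tilde x|_{S+G}^2-\tr\big((S+G)P\big)\Big).
\]
Its three terms account for the change in the mass of $q$, the gain term in~\eqref{eq:m}, and the quadratic term in~\eqref{eq:P}, respectively.

To pass from~\eqref{eq:pde} to~\eqref{eq:FK}, reverse time. Let $\mathbb W$ be Wiener measure on $[0,t]$ with covariance $Q$ and Lebesgue initial distribution. It is invariant under time reversal. By Girsanov's theorem, the law of $X$ has $\mathbb W$-density
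\[
q_0(x_0)\exp\Big(\int_0^tf^\top Q^{-1}\circ\ud x-\half\int_0^t\big(|f|_{Q^{-1}}^2+\nabla\cdot f\big)\ud\tau\Big).
\]
Now start a diffusion from the measure $q_t$ and run it backward in time with the Lipschitz drift $\bar f:=-f+Q\nabla\log q$. Its path measure has $\mathbb W$-density
\[
q_t(x_t)\exp\Big(-\int_0^t\bar f^\top Q^{-1}\circ\ud x-\half\int_0^t\big(|\bar f|_{Q^{-1}}^2+\nabla\cdot\bar f\big)\ud\tau\Big).
\]
By the chain rule for $\log q_\tau(x_\tau)$, the logarithm of the ratio of the second density to the first is
\[
\int_0^t\frac{\partial_\tau q+\nabla\cdot(fq)-\half\nabla\cdot(Q\nabla q)}{q}\ud\tau=\int_0^tV\ud\tau .
\]
The second measure has marginal $q_t$ at time $t$. This is~\eqref{eq:FK}.

In general, approximate $z$ uniformly by $C^1$ paths and $Q$ by $Q+I/n$. Then $X$, $m$, $P$, $\Xi$ and $\Lambda(X)$ converge uniformly on $[0,t]$, and $\clL_t$ converges in probability. The integrands in~\eqref{eq:FK} are bounded in $L^2$, because $\Lambda\ge0$, $f$ has linear growth, and $\sup_\tau|X_\tau|$ has uniformly Gaussian tails. So~\eqref{eq:FK} passes to the limit.

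\newP{Step 4} Equip finite records with Lebesgue measure on the ordered times and the innovations, and counting measure on the channels. On finite records $\mathbf y$, the virtual and simulated records have the densities
\[
p(\mathbf y|X,z)=e^{-\int_0^T\Lambda_t(X_t)\ud t}\prod_k\rho_{j_k}(\zeta_k)\,g_{j_k}(\zeta_k|X_{t_k}),\qquad
\bar p(\mathbf y|z)=e^{-\int_0^T\lambda\ud t}\prod_k\rho_{j_k}(\zeta_k)\,\nn(\zeta_k).
\]
Fix $\mathbf y$ and $z$, so that $(m_t,P_t)$ is deterministic. Use the Markov property of $X$, with~\eqref{eq:FK} between reports and~\eqref{eq:bayes} at each report. Induction on the number of reports gives
\begin{equation}\label{eq:joint}
\E\big[\psi(X_T)\,\clL_T(X,z)\,p(\mathbf y|X,z)\big]=\Xi_T\,\bar p(\mathbf y|z)\int\psi\ud\N(m_T,P_T).
\end{equation}

\newP{Step 5} In each channel define
\[
\chi(\zeta):=\frac{\theta e'^2+\theta^{-1}|e|^2}{2\lambda_j}.
\]
This is a nonnegative quadratic form in $\zeta$, with trace $1$ and eigenvalues at most $\half$. It depends only on $P$. If $\zeta^-$ denotes $\zeta$ with the sign of $e'$ reversed, then $\rho(\zeta)+\rho(\zeta^-)=2\lambda_j\chi(\zeta)$.

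The simulated record can thus be built from {\em seeds} that do not involve $z$. The seeds are the process $P$ with its firing times and channels, and, for each firing, a vector $\zeta$ with density $\chi\nn$ and a uniform variable. The uniform variable is used to report $\zeta$ with probability $\rho(\zeta)/(2\lambda_j\chi(\zeta))$, and $\zeta^-$ otherwise.

For fixed seeds, $m_t$ is a nonanticipating functional of $z$. By Gronwall's inequality, $|m_t|\le c(1+\sup_{\tau\le t}|z_\tau|)$, with $c$ depending on the seeds. By Bene\v{s}' criterion,
\begin{equation}\label{eq:one}
\text{for fixed seeds, $\Xi_T$ has mean one when $z$ has the law of $W$.}
\end{equation}

Put $\psi=1$ in~\eqref{eq:joint}, and integrate over $\mathbf y$ and over $z$ with the law of $W$. The left side is the probability that the virtual record is finite. The right side equals $1$ by step 2 and~\eqref{eq:one}.

Hence~\eqref{eq:joint} describes the whole joint law of $(X_T,Y,Z)$, and part 1 follows. Integrating~\eqref{eq:joint} over $\mathbf y$ alone gives
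\[
\E[\psi(X_T)\clL_T(X,z)]=\bar\E\Big[\Xi_T\int\psi\ud\N(m_T,P_T)\Big]
\]
for almost every $z$. By Bayes' formula, this is part 2. \hfill$\blacksquare$

\medskip
One more consequence of~\eqref{eq:joint} and~\eqref{eq:one} is needed below.

\newP{Fact (F)} The process $P$, the times and channels of the reports, and the innovations up to the sign of $e'$ have the same joint law in the virtual record as in the seeds.

\section{Proof of Theorem~\ref{thm:info} and Corollary~\ref{cor:discrete}}

The bounds on the number of reports and on $\E U_T$ follow from (F), \eqref{eq:U} and~\eqref{eq:budget}.

As a function of $\zeta$, the density $g_j(\zeta|x)$ is Gaussian. Its covariance has determinant $\det\Gamma/(2\det(M+\Gamma))\ge1/\kappa_j$, so
\begin{equation}\label{eq:gbound}
g_j(\zeta|x)\le\sqrt{\kappa_j}\,(2\pi)^{-(n_j+1)/2}.
\end{equation}
Since $\Lambda\ge0$, it follows that
\[
\log\frac{p(Y|X,Z)}{\bar p(Y|Z)}\le\int_0^T\lambda\ud t+\half\sum_k\big(\log\kappa_{j_k}+|\zeta_k|^2\big).
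\]
Under the density $\chi\nn$, the mean of $|\zeta|^2$ is $n_j+3$. Also $1+\half(\log\kappa_j+n_j+3)\le3\log\kappa_j$, because $\kappa_j\ge2^{n_j+1}$. By (F) and~\eqref{eq:budget},
\begin{equation}\label{eq:KL}
\E\log\frac{p(Y|X,Z)}{\bar p(Y|Z)}\le\nu_T .
\end{equation}

By~\eqref{eq:joint}, the density of $Y$ given $Z$ is $\Xi_T\bar p/\bar\Xi_T$. The left side of~\eqref{eq:KL} is therefore $I(X;Y|Z)+\E\log\Xi_T-\E\log\bar\Xi_T$. Since $m_t=\E[X_t|\clG_t]$, formula~\eqref{eq:Xi} gives $\E\log\Xi_T=\half\E\int_0^T|m_t|_S^2\ud t$. The likelihood $\bar\Xi_T$ is given by~\eqref{eq:Xi} with $\hat X$ in place of $m$~\cite[Ch.~3]{bain}, so $\E\log\bar\Xi_T=\half\E\int_0^T|\hat X_t|_S^2\ud t$. Finally, $\hat X_t=\E[m_t|\clZ_t]$, so the difference of the two is $\half\E\int_0^T|m_t-\hat X_t|_S^2\ud t$. This proves the theorem.

For the corollary, suppose that $X_{n-1}$ is $\N(m,P)$ given the past observations and records. On an auxiliary interval $\tau\in[0,1]$, hold $X_{n-1}$ fixed and let
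\[
\ud X'_\tau=F(X_{n-1})\ud\tau+\ud B'_\tau,\qquad X'_0\sim\N(0,Q/2),
\]
where $B'$ has covariance $Q/2$, and $X_0'$ and $B'$ are independent of each other and of the past. Then $X_n:=X'_1$ realizes one step of the model.

By Proposition~\ref{prop:smooth}, the pair $(X_{n-1},X'_\tau)$ satisfies (A) with $A=0$ and $C=0$. Each $H_j$ acts on the first block, and each $v_j$ lies in the second block, which is the range of the noise. By Theorem~\ref{thm:main}, $(X_{n-1},X_n)$ is a nondegenerate Gaussian given the past and the new record.

Repeat the argument with $(X_n,h,R)$ in place of $(X_{n-1},F,Q)$. This makes $(X_n,Z_n)$ a nondegenerate Gaussian, and conditioning on $Z_n$ completes the induction. The record $Y_n$ consists of the reports of both stages.

In the first stage, the solution of~\eqref{eq:ricc} is $\operatorname{diag}(P,(1+\tau)Q/2)$, and in the second it has the same form with $R$. Every stage after the initial one therefore starts with $P\preceq Q$. The index depends on $P$ only through $\sigma_j$ and $\kappa_j$, which increase with $P$. Hence the indices of all stages are bounded by one constant, which bounds the number of reports.

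For fixed $Z_{1:n}$, the product of the densities $\bar p$ of the $2n$ stages is a probability density for $Y_{1:n}$. The product of the densities $p$ is the density of $Y_{1:n}$ given $X_0$ and all the auxiliary paths. The conditional information is therefore at most the sum of the $2n$ bounds~\eqref{eq:KL}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:converse}}

\newP{Part 1} Let $\mathcal A$ be the generator of $X$. For smooth $\psi$ whose derivatives have polynomial growth, let $\Pi_t(\psi)$ be the c\`adl\`ag version of $\E[\psi(X_t)|\clG_t]$. Fix one component of $Z$ and $h$. Projecting It\^o's formula onto $\clG$ shows that
\[
\Pi_t(\psi)-\int_0^t\Pi(\mathcal A\psi)\ud\tau,\qquad
Z_t-\int_0^t\Pi(h)\ud\tau,\qquad
Z_t\Pi_t(\psi)-\int_0^t\big(Z\,\Pi(\mathcal A\psi)+\Pi(\psi h)\big)\ud\tau
\]
are $\clG$-martingales. Comparison with the product rule gives the covariation
\begin{equation}\label{eq:cov}
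\ud[\Pi(\psi),Z]_t=\Pi_t\big(\psi\,(h-\Pi_t(h))\big)\ud t .
\end{equation}
In particular, the conditional mean $m_t$ and covariance $P_t$ are semimartingales whose covariations with $Z$ are absolutely continuous.

By hypothesis, $\Pi_t(e^{iu^\top x})=\exp(iu^\top m_t-\half u^\top P_tu)$. Compute the covariation of the right side with the continuous process $Z$ by It\^o's formula, and compare with~\eqref{eq:cov}. Almost surely, for almost every $t$,
\[
\Pi_t\big(e^{iu^\top x}(h-\Pi_t(h))\big)=\Pi_t(e^{iu^\top x})\,\wp_t(u),
\]
where $\wp_t$ is a polynomial of degree at most two. This holds for rational $u$, and hence for all $u$. Since $P_t\succ0$, Fourier inversion shows that $h$ is a polynomial of degree at most two. Being Lipschitz, it is affine.

\newP{Part 2} The drift has $d$ channels with profile $e^{-1/2}(\cos y-1)$. The vectors $H_j^\top$ are the coordinate vectors, and $v_j=\epsilon e^{1/2}H_j^\top$. Since $\Sigma_t=(1+t)I$, formula~\eqref{eq:index} gives $\nu_1\le c_2d\epsilon$ for $\epsilon\le1$.

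The coordinates of $X_1$ are independent, so $I(X_1;Y)\ge\sum_iI(X_1^i;Y)$. Each coordinate is Gaussian given $Y$. It is therefore enough to treat $d=1$. Let
\[
\psi(x):=\sin x-\tfrac{e^3}{2}\sin2x,\qquad
\Psi(m,P):=\int\psi\ud\N(m,P)=e^{-P/2}\sin m-\tfrac{e^3}{2}e^{-2P}\sin2m .
\]
The function $\Psi$ is bounded on $\{P\ge0\}$, and it vanishes together with its gradient at $(0,2)$. The distance $\|\N(m,P)-\N(0,2)\|_{\rm TV}$ is at least a constant times $\min(1,|m|+|P-2|)$. Hence $|\Psi(m,P)|$ is at most a constant times the square of this distance.

Apply this to the conditional law of $X_1$ given $Y$, and use Pinsker's inequality. With ${\sf D}$ denoting relative entropy,
\[
|\E\,\psi(X_1)|\le c\,\E\,{\sf D}\big(\PP(X_1\in\cdot\,|Y)\,\|\,\N(0,2)\big)
=c\,\Big(I(X_1;Y)+{\sf D}\big(\PP(X_1\in\cdot)\,\|\,\N(0,2)\big)\Big).
\]
By Girsanov's theorem, the last relative entropy is at most $\epsilon^2/2$.

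On the other hand, apply It\^o's formula to $\Psi(X_t,1-t)$ and use $|X_t-X_0-B_t|\le\epsilon$. This gives
\[
\E\,\psi(X_1)=\epsilon\int_0^1\E\big[\cos X_t\;\partial_m\Psi(X_t,1-t)\big]\ud t
=\frac{\epsilon}{e}\int_1^2e^{-\tau/2}(\cosh\tau-\cosh2\tau)\ud\tau+O(\epsilon^2).
\]
The last integral is nonzero. So $I(X_1;Y)\ge c_1\epsilon$ for small $\epsilon$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:dual}}

Completing squares, between reports and at a report, gives
\begin{gather*}
\frac{\ud}{\ud t}|\eta|_P^2=|\eta|_Q^2+|u|_R^2+|\tilde u|^2-|u-\K^\top\eta|_R^2-|\tilde u-G^{1/2}P\eta|^2,\\
|\eta_{t_k}|_{P_{t_k}}^2-|\eta_{t_k-}|_{P_{t_k-}}^2=|\mathsf u_k|_{R_k}^2-\big|\mathsf u_k-(\K^{(k)})^\top\eta_{t_k}\big|_{R_k+C_kP_{t_k-}C_k^\top}^2 .
\end{gather*}
The cost thus equals $a^\top P_Ta$ plus squares, which vanish exactly at the stated controls. For these controls,
\[
\ud(\eta^\top m)=u^\top\ud Z+(\eta^\top b_t+\tilde u^\top G^{1/2}m)\ud t
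\]
between reports, and $\eta^\top m$ jumps by $\mathsf u_k^\top\mathsf y_k$ at $t_k$. Together with Theorem~\ref{thm:main}, this proves the claims about~\eqref{eq:LQ}.

The error $\varepsilon:=\bar X-m$ satisfies
\[
\ud\varepsilon=\Big(A+\tfrac{1-\gamma_1^2}{2}QP^{-1}-\half PG-\tfrac{1+\gamma_2^2}{2}PS\Big)\varepsilon\ud t+\gamma_1\ud\bar B+\gamma_2\K\ud\bar W .
\]
Given $\clG_T$, it is a centered Gaussian process. Its covariance solves a linear equation of which $P_t$ is a solution, and the move at a report takes $P$ to $P^+$. So $\bar X_T$ has the law $\N(m_T,P_T)$ given $\clG_T$, as does $X_T$. Conditioning on $\clZ_T\subset\clG_T$ completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:N}}

\newP{Step 1} This step adapts the soft-covering argument of information theory; cf.~\cite{cuff}. Let $Y^i$ be the record of copy $i$ and $p^*(\cdot|Z)$ its density, so that $w_T^i=\Xi_T^i\,\bar p/p^*$. Put
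\[
L^i:=\frac{p(Y^i|X,Z)}{p^*(Y^i|Z)}.
\]
Given $(X,Z)$, the $L^i$ are independent and identically distributed with mean one. The records $Y^{1:N}$ are independent of $X$ given $Z$. By~\eqref{eq:joint}, the measure $\mu^N:=(N\bar\Xi_T)^{-1}\sum_iw_T^i\,\N(m_T^i,P_T^i)$ satisfies
\[
\int\psi\ud\mu^N-\int\psi\ud\pi_T=\E\Big[\psi(X_T)\Big(\frac1N\sum_iL^i-1\Big)\,\Big|\,Z,Y^{1:N}\Big].
\]
Normalizing $\mu^N$ at most doubles its $L^1$ distance from $\pi_T$. Hence both $\|\pi_T^N-\pi_T\|_{\rm TV}$ and the relative error $|\mu^N(\R^d)-1|$ of the average weight are at most
\[
\E\Big[\,\Big|\frac1N\sum_iL^i-1\Big|\ \Big|\ Z,Y^{1:N}\Big].
\]
The law of large numbers gives the convergence, and the choice $\psi=1$ gives the unbiasedness. By Jensen's inequality, both mean-squared errors are at most $(\E[(L^1)^2]-1)/N$. Moreover,
\[
\E[(L^1)^2]=\E\,\frac{p(Y|X,Z)}{p^*(Y|Z)},
\]
where $Y$ is the {\em virtual} record.

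\newP{Step 2} Use $\Lambda\ge0$, $\rho_j\le2\lambda_j\chi$ and~\eqref{eq:gbound}. The last ratio is then at most $\bar L_T$, where
\[
\bar L_t:=e^{\int_0^t\lambda\ud\tau}\prod_{t_k\le t}2\chi(\zeta_k)\sqrt{\kappa_{j_k}}\;2^{(n_{j_k}+1)/2}e^{|\zeta_k|^2/4}.
\]
By (F), the mean of $\bar L_T$ can be computed with the seeds. Since $\chi$ has trace $1$ and eigenvalues at most $\half$, the mean of $\chi^2$ under $\N(0,2I)$ is at most $8$. Under the density $\chi\nn$, one factor of the product therefore has mean
\[
2\sqrt{\kappa_j}\;2^{n_j+1}\int\chi^2\ud\N(0,2I)\le16\,\kappa_j^{3/2}.
\]

Suppose $\nu_T^*<\infty$, since otherwise~\eqref{eq:TV} is trivial. Consider the process $\bar L_t\exp(\half U_t-\half\nu_t^*)$. By~\eqref{eq:U}, its relative drift, including the compensator of its jumps, is at most
\[
\lambda+\tfrac34\lambda-\half D-\half\dot\nu^*+\sum_j\lambda_j(16\kappa_j^2-1)
\ \le\ \sum_j17\kappa_j^2\lambda_j-\half D-\half\dot\nu^* .
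\]
The right side is nonpositive by~\eqref{eq:key}. The process is thus a nonnegative local supermartingale started at $1$. Since $U_T\ge0$, it follows that $\E\bar L_T\le e^{\nu_T^*/2}$. Together with step 1, this proves~\eqref{eq:TV}. \hfill$\blacksquare$

\end{document}
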